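\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\sphere}{{\mathbb S}}
\newcommand{\ball}{{\mathbb B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\reg}{{\mathcal R}}

\title{Most ReLU Networks Below a Width Threshold\\ Have Connected Decision Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when the decision regions of a high dimensional ReLU network with random weights are connected. If the hidden widths start at most at the input dimension and decay by a ratio $\rho<\frac12$, we show that for most weights all nonempty decision regions are contractible, at any depth and for every output layer. The ratio $\frac12$ is sharp. When the output is a random scalar, connectivity persists much further. With one hidden layer it holds with high probability up to width $\alpha_2 d$, where $d$ is the input dimension and $\alpha_2\approx 7.33$. Past this width the expected number of components is exponential in $d$, and we find the exponent. We obtain a similar threshold for two hidden layers.
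\end{abstract}

\section{Introduction}

Fawzi et al.~\cite{fawzi} observed that two images with the same predicted label can be joined by a path along which the prediction does not change. Nguyen, Mukkamala and Hein~\cite{nguyen} proved that decision regions are indeed connected for pyramidal networks, whose widths never increase, if the weights have full rank and the activation is a continuous increasing bijection of $\reals$. They also showed that this theorem is false for the ReLU. Their counterexample is built by hand, and leaves open which architectures have connected regions for {\em most} weights.

We give two answers to this question. The first concerns deep networks with random hidden layers, whose widths decay by a constant ratio $\rho$. If $\rho<\frac12$ then, with high probability, no output layer can produce a disconnected region. This remains so after training that changes the biases arbitrarily and changes each hidden matrix by a small constant fraction of its spectral norm. If $\rho>\frac12$ then, with high probability, some output layer does produce a disconnected region.

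The second answer concerns binary classifiers in which the output layer is random as well. Here the network need not be pyramidal. A single hidden layer may be seven times wider than the input, and the regions are still connected, with trivial homotopy groups up to a dimension linear in $d$. We find the exact width ratio at which the expected number of components jumps from $1+o(1)$ to exponentially many. Above this ratio our result is about the expectation only.

We know of no earlier result that establishes connectivity of entire decision regions for most ReLU networks with more than one hidden layer, or with one hidden layer wider than the input by a constant factor.

\subsection{Related Work}

Most work on the topology of decision regions deals with worst case weights. Beise et al.~\cite{beise} show that networks no wider than their input have no bounded components. Grigsby and Lindsey~\cite{gl} show that a generic network with one hidden layer of width $d+1$ has at most one bounded component per region. Ergen and Grillo~\cite{ergen} bound the largest Betti numbers that an architecture can realize. Le and Phung~\cite{le} extend~\cite{nguyen} by giving deterministic conditions for connectivity under further activations, including the ReLU. Our theorem~\ref{thm:det} is a condition of this kind, and like~\cite{nguyen,le} it is proved by pulling sets back one layer at a time.

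For random weights, Grigsby, Lindsey and Masden~\cite{glm} develop piecewise linear Morse theory for ReLU networks and bound the probability that a network is Morse. Masden~\cite{masden} computes Betti numbers of small random networks experimentally. Vrabel et al.~\cite{vrabel} conjecture that two {\em random} inputs with similar outputs are connected. We ask about all pairs of inputs, so a component counts even if its measure is exponentially small.

The closest result to ours is that of~\cite{nguyen}. It has the merit of covering all full rank weights and all non-increasing widths. Ours cover the ReLU, give more than connectivity, and reach widths larger than $d$. The obstacle is that a ReLU layer outputs only non-negative vectors, so the next layer can miss some activation patterns even if its matrix is invertible.

\begin{example}
For $x\in\reals^2$ let $u=\sigma(x)$ and $h(x)=\sigma(u_1-2u_2)+\sigma(u_2-2u_1)$, where $\sigma$ is the ReLU. Both hidden matrices are invertible. Each neuron of the second hidden layer is active somewhere, but the two are never active together. Hence $\{h>0\}$ is disconnected.
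\end{example}

The way around this obstacle comes from the work of Daniely and Schacham~\cite{ds} on adversarial examples. They show that a random matrix which reduces the dimension enough stays surjective under all activation patterns with enough active neurons, and deduce that the output can be steered near a typical example. Connectivity involves atypical examples too, where almost all neurons may be inactive. We therefore use a one-sided version of their surjectivity property, which lets us steer from every example. At widths where it fails, we bound the number of points at which steering gets stuck, by a union bound over activation patterns. Deducing connectivity from the indices of critical points is a classical method~\cite{af}, and expected numbers of critical points are a standard tool for smooth random functions~\cite{abc,gw}.

\section{Preliminaries}

\paragraph{Neural Networks}
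Following~\cite{ds}, weights are a tuple $\vec W=(W_1,\ldots,W_t)$ with $W_j\in\reals^{d_{j+1}\times d_j}$, and they define
\[
h_{\vec W}(x)=W_t\,\sigma(W_{t-1}\cdots\sigma(W_1x)\cdots),
\]
where $\sigma(z)=\max(z,0)$ in each coordinate. The input dimension is $d=d_1$, and the hidden widths are $d_2,\ldots,d_t$. There are no biases unless we say so. The {\em feature map} sends $x$ to the output of the last hidden layer, which lies in the closed orthant $\reals_+^{d_t}$.

\paragraph{Random Weights}
A {\em random matrix} of size $k\times d$ has independent $N(0,\frac1d)$ entries. In {\em random weights} the $W_j$ are independent random matrices. Without biases, rescaling a layer does not affect the decision regions, so in proofs we may use $N(0,1)$ entries. We call such a matrix {\em standard}.

\paragraph{Decision Regions}
The region of class $i$ is the set on which the $i$'th output is strictly larger than all the others. For a scalar output the two regions are $\{h_{\vec W}>0\}$ and $\{h_{\vec W}<0\}$. We write $b_0(A)$ for the number of components of $A$. A set is {\em $\kappa$-connected} if it is nonempty and every map into it from a sphere of dimension at most $\kappa$ is homotopic to a constant. So $0$-connected means path connected, and $1$-connected means simply connected. A contractible set is $\kappa$-connected for all $\kappa$.

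\paragraph{Convention}
Asymptotic statements refer to sequences of architectures in which the input dimension and the hidden widths tend to infinity. Implicit constants may depend on the parameters that are declared fixed. Norms are Euclidean or spectral unless marked otherwise.

\section{Results}

\subsection{Results for Random Matrices}

We begin with random hidden layers and an arbitrary output layer. For widths that decay by a constant ratio, the next theorem places the threshold for connectivity at $\frac12$.

\begin{theorem}\label{thm:half}
Let $W_1,\ldots,W_{t-1}$ be independent random matrices.
\begin{enumerate}
\item Fix $0<\rho<\frac12$ and $0\le c<\sqrt{1/2}-\sqrt\rho$. Suppose that $d_2\le d_1$ and that $d_{j+1}\le\rho d_j$ for $2\le j\le t-1$, where $t$ is arbitrary. Then w.p.\ $1-2^{-\Omega(d_t)}$ the following holds for all weights $\vec V$ such that $V_1$ has rank $d_2$ and $\|V_j-W_j\|\le c$ for $2\le j\le t-1$. Whatever the output layer $V_t$ and the biases are, every nonempty decision region and every nonempty level set is contractible.
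\item Fix $\rho>\frac12$ and $t\ge3$. Suppose that all hidden widths are $\Theta(d)$ and that $d_t\ge\rho d_{t-1}$. Then w.p.\ $1-o(1)$ there is an output layer $W_t$, with at most $(\frac12+o(1))d_t$ classes, for which $h_{\vec W}$ has a disconnected decision region.
\end{enumerate}
\end{theorem}

The output layer in the second part is tailored to the hidden weights. For a random scalar output the thresholds are larger. Let $H(r)=-r\ln r-(1-r)\ln(1-r)$, with $0\ln0=0$, and define
\[
\psi(a,b)=\max_{0\le\theta\le\pi/2}\left[a\ln\frac{\theta}{2\pi}+2b\ln\cos\frac\theta2\right],
\qquad
\Phi(\alpha,r)=\alpha H\left(\frac r\alpha\right)+\psi(r,\alpha-r).
\]
The exponents for depths $t=2$ and $t=3$ are
\[
\Sigma_2(\alpha)=\Phi(\alpha,1)\quad(\alpha\ge1),
\qquad
\Sigma_3(\alpha)=\max_{0\le r\le\min(1,\alpha)}\left[H(r)-\ln2+\Phi(\alpha,r)\right]\quad(\alpha>0).
\]
Lemma~\ref{lem:calc} shows that $\Sigma_t$ changes sign once, at a point $\alpha_t$, and that $\alpha_2>7$ and $\alpha_3>3$. Numerically, $\alpha_2\approx7.33$ and $\alpha_3\approx3.24$.

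\begin{theorem}\label{thm:random}
Let $\vec W$ be random weights with a scalar output. Suppose that $t=2$, or that $t=3$ and $d_2\le d_1$. Suppose also that $d_t/d_{t-1}\to\alpha\in[0,\infty)$, and let $\reg$ be either decision region.
\begin{enumerate}
\item If $\alpha<\alpha_t$ then $\reg$ is $\Omega(d_t)$-connected w.p.\ $1-2^{-\Omega(d_t)}$, and $\E\, b_0(\reg)\to1$.
\item If $\alpha>\alpha_t$ then $\Sigma_t(\alpha)>0$ and $\E\, b_0(\reg)=\exp\left((\Sigma_t(\alpha)+o(1))d_{t-1}\right)$.
\end{enumerate}
\end{theorem}

The two arguments can be combined. The case $t=3$ of the next corollary includes all pyramidal networks with two wide hidden layers, which is the depth of the counterexample in~\cite{nguyen}.

\begin{corollary}\label{cor:deep}
Fix $0<\rho<\frac12$ and let $t\ge3$. Suppose that $d_2\le d_1$, that $d_{j+1}\le\rho d_j$ for $2\le j\le t-2$, and that $d_t\le3d_{t-1}$. For random weights with a scalar output, w.p.\ $1-o(1)$ both decision regions are connected and simply connected.
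\end{corollary}

\subsection{Results for Positively Surjective Matrices}

The first part of theorem~\ref{thm:half} splits into a statement about one random matrix and a deterministic statement about networks. Let $\ball^d$ be the closed unit ball. For $c>0$, call a $k\times d$ matrix $W$ {\em positively $c$-surjective} if
\[
c\,\ball^k\subset W\left(\ball^d\cap\reals^d_+\right).
\]
Call it {\em positively surjective} if this holds for some $c>0$. In~\cite{ds} the preimage is confined to a given set of coordinates. Here it is confined to the vectors that a ReLU layer can output.

\begin{theorem}\label{thm:surj}
Fix $0<\rho<\frac12$ and $0<c<\sqrt{1/2}-\sqrt\rho$, and let $W$ be a random $k\times d$ matrix with $k\le\rho d$. Then w.p.\ $1-2^{-\Omega(d)}$, $W$ is positively $c$-surjective, and every $V$ with $\|V-W\|<c$ is positively surjective.
\end{theorem}

Without the constant $c$ this is due to Wendel~\cite{wendel}, and the quantitative form is a short application of Gordon's inequality. The property is useful because it makes the feature map preserve the homotopy type of every set under taking preimages.

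\begin{theorem}\label{thm:det}
Suppose that $W_1$ is onto and that $W_2,\ldots,W_{t-1}$ are positively surjective. Let $\varphi$ be the feature map, with any biases. Then for every $A\subset\reals_+^{d_t}$, the map $\varphi:\varphi^{-1}(A)\to A$ is a homotopy equivalence. In particular, for every output layer, the preimage of a convex set of outputs is empty or contractible.
\end{theorem}

\section{Proofs}

\subsection{Preliminaries and Notation}

We write $\sphere^{d-1}$ for the unit sphere, $x_I$ for the restriction of $x$ to the coordinates in $I$, and $\chi_k$ for the norm of a standard Gaussian vector in $\reals^k$. Recall that adding a fixed vector to a standard Gaussian vector stochastically increases its norm. We rely on three known theorems.

\begin{theorem}[Gordon~\cite{gordon85,gordon88}]\label{thm:gordon}
\leavevmode
\begin{enumerate}
\item Let $(X_{ai})$ and $(Y_{ai})$ be finite centered Gaussian arrays. Suppose that $\E X_{ai}X_{aj}=\E Y_{ai}Y_{aj}$ always, and that $\E X_{ai}X_{bj}\le\E Y_{ai}Y_{bj}$ when $a\ne b$. Then
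\[
\Pr\left(\max_a\min_iX_{ai}>0\right)\ge\Pr\left(\max_a\min_iY_{ai}>0\right).
\]
\item If $G$ is a standard $k\times d$ matrix, $g\sim N(0,I_d)$, and $T\subset\sphere^{d-1}$ is compact, then
\[
\E\min_{y\in\sphere^{k-1}}\max_{u\in T}y^\top Gu\ge\E\max_{u\in T}g^\top u-\sqrt k.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Wendel~\cite{wendel}]\label{thm:wendel}
For a random $k\times d$ matrix $W$, the probability that some $y$ makes all coordinates of $W^\top y$ negative is $\Pr\left(\mathrm{Bin}(d-1,\frac12)\le k-1\right)$.
\end{theorem}

Let $X$ be a finite complex of convex polytopes, and let $F:X\to\reals$ be affine on each cell and non-constant on each edge. The {\em ascending link} of a vertex is the part of its link that comes from the cells on which this vertex minimizes $F$.

\begin{theorem}[Bestvina and Brady, Section 2 of~\cite{bb}]\label{thm:morse}
As $\lambda$ decreases, the homotopy type of $\{F\ge\lambda\}$ changes only when $\lambda$ reaches the value of a vertex. It then changes by coning off the ascending links of the vertices with that value.
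\end{theorem}

\subsection{Proof of Theorem~\ref{thm:surj}}

The compact convex set $W(\ball^d\cap\reals_+^d)$ has support function $y\mapsto\|\sigma(W^\top y)\|$. By convex separation, $W$ is positively $c$-surjective if and only if
\[
m(W):=\min_{y\in\sphere^{k-1}}\|\sigma(W^\top y)\|\ge c.
\]
Let $T=\sphere^{d-1}\cap\reals_+^d$ and $G=\sqrt d\,W$. Then $\sqrt d\,m(W)\ge\min_y\max_{u\in T}y^\top Gu$. If $g$ has a positive coordinate then $\max_{u\in T}g^\top u=\|\sigma(g)\|$, so $\E\max_{u\in T}g^\top u=(1+o(1))\sqrt{d/2}$. By theorem~\ref{thm:gordon}, the min-max has expectation at least $(\sqrt{1/2}-\sqrt\rho-o(1))\sqrt d$. It is a $1$-Lipschitz function of $G$, so Gaussian concentration gives $m(W)\ge c$ w.p.\ $1-2^{-\Omega(d)}$. Finally, $m(V)\ge m(W)-\|V-W\|$.
\qed

\subsection{Proof of Theorem~\ref{thm:det}}

Following Dold~\cite{dold}, call a continuous map $q:X\to Y$ {\em shrinkable} if it has a continuous right inverse $s$, and there is a homotopy $\Gamma_\tau$ from the identity of $X$ to $s\circ q$ with $q\circ\Gamma_\tau=q$ for all $\tau$. We use three facts.
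\begin{enumerate}
\item If $q$ is shrinkable then $q:q^{-1}(A)\to A$ is a homotopy equivalence for every $A\subset Y$. Indeed, $s$ maps $A$ into $q^{-1}(A)$, and $\Gamma_\tau$ preserves $q^{-1}(A)$.
\item If $q$ and $q'$ are shrinkable then so is $q'\circ q$. Take the right inverse $s\circ s'$, and run $\Gamma_\tau$ followed by $s\circ\Gamma'_\tau\circ q$.
\item A map with convex fibers and a continuous right inverse is shrinkable, by the straight line homotopy.
\end{enumerate}
The feature map is a composition of three kinds of maps, all with convex fibers. The first is the onto affine map $x\mapsto W_1x+b_1$, which has an affine right inverse. The second is $\sigma:\reals^{d_j}\to\reals_+^{d_j}$, for which the inclusion is a right inverse. The third is $u\mapsto W_ju+b_j$, from $\reals_+^{d_j}$ to $\reals^{d_{j+1}}$. By positive surjectivity there are $u_i^\pm\in\reals_+^{d_j}$ with $W_ju_i^\pm=\pm e_i$, and so
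\[
y\mapsto\sum_i\left[\sigma(y-b_j)_i\,u_i^++\sigma(b_j-y)_i\,u_i^-\right]
\]
is a continuous right inverse. Hence $\varphi$ is shrinkable, which proves the first claim. The features that an affine output layer sends into a convex set form a convex subset of $\reals_+^{d_t}$, which proves the second.
\qed

\subsection{Proof of Theorem~\ref{thm:half}}

For the first part, apply theorem~\ref{thm:surj} to $W_2,\ldots,W_{t-1}$, with a constant slightly larger than $c$. The widths decay geometrically, so the failure probabilities sum to $2^{-\Omega(d_t)}$ regardless of $t$. Decision regions and level sets are preimages of convex sets, so theorem~\ref{thm:det} applied to $\vec V$ finishes this part.

For the second part, write $n=d_t$ and $W=W_{t-1}$, and take $W$ to be standard. Let $u(x)\in\reals_+^{d_{t-1}}$ be the input to this layer, and let $U$ be the set of values $u(x)$ with $\|u(x)\|_1=1$. The set $U$ is independent of $W$ and is nonempty w.p.\ $1-o(1)$. It is compact, since the image of $u$ is a finite union of polyhedral cones.

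A {\em pattern} is a pair $(T,s)$ with $\emptyset\ne T\subset[n]$ and $s\in\{\pm1\}^T$. Its {\em value} is
\[
\max_{u\in U}\min_{i\in T}s_i(Wu)_i,
\]
and it is {\em attained} if its value is positive. Adding $\lambda s_i$ to all entries of row $i$, for each $i\in T$, adds $\lambda$ to the value. Therefore, almost surely no pattern has value $0$.

\begin{lemma}\label{lem:small}
Fix $\ell$. W.p.\ $1-o(1)$, all patterns with $|T|\le\ell$ are attained.
\end{lemma}
\begin{proof}
Let $M=n^{C+1}$, where the integer $C$ is chosen below. For large $d$ there are $M$ unit inputs with pairwise inner products at most $\frac12$. If two vectors have cosine $q$, then by Bernstein's inequality their images under a random ReLU layer of width $\Theta(d)$ have cosine within any fixed error of
\[
\frac1\pi\left(\sqrt{1-q^2}+(\pi-\arccos q)q\right)
\]
w.p.\ $1-2^{-\Omega(d)}$ (see~\cite{cho} for the formula). This function is increasing, and is below $1$ for $q<1$. So there is $0<q_0<1$, depending only on $t$, such that w.p.\ $1-o(1)$ the image of $u$ contains unit vectors $u_1,\ldots,u_M$ with pairwise inner products at most $q_0$. Condition on these vectors.

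Fix a pattern with $|T|=\ell$. We compare $X_{ai}=s_i(Wu_a)_i$ with $Y_{ai}=\sqrt{q_0}\,g_i+\sqrt{1-q_0}\,g_{ai}$, where the $g$'s are independent standard Gaussians. Except w.p.\ $\ell n^{-\ell-1}$, all the $g_i$ are at least $-\sqrt{(2\ell+2)\ln n}$. Given such $g_i$, the events $\min_iY_{ai}>0$ are independent, and each has probability at least $n^{-C}$ for some $C=C(\ell,q_0)$. By theorem~\ref{thm:gordon}, the pattern is unattained w.p.\ at most $\ell n^{-\ell-1}+e^{-n}$. There are at most $(2n)^\ell$ such patterns, and a restriction of an attained pattern is attained.
\end{proof}

\begin{lemma}\label{lem:minimal}
W.p.\ $1-o(1)$ there is an unattained pattern, all of whose proper restrictions are attained, whose number of plus signs is between $2$ and $\frac n2+n^{2/3}$.
\end{lemma}
\begin{proof}
Since $n\ge\rho d_{t-1}$, theorem~\ref{thm:wendel} gives w.p.\ $1-o(1)$ a vector $y\ne0$ with $y^\top Wu\le0$ for all $u\in\reals_+^{d_{t-1}}$. The signs of $y$ on its support form an unattained pattern. So there is a minimal unattained pattern, and by lemma~\ref{lem:small} every such pattern has $|T|>\ell$ w.p.\ $1-o(1)$.

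Now write $W=DW'$, where $W'$ is standard and $D$ is an independent diagonal matrix of uniform signs. Let $(T,s')$ be the first minimal unattained pattern of $W'$ in some fixed order. Then $(T,Ds')$ is a minimal unattained pattern of $W$. Given $W'$ and $U$, its number of plus signs is $\mathrm{Bin}(|T|,\frac12)$. This number exceeds $\frac n2+n^{2/3}$ w.p.\ $o(1)$, and if $|T|>\ell$ it is below $2$ w.p.\ at most $(\ell+1)2^{-\ell}$. Since $\ell$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}(of the second part of theorem~\ref{thm:half})
Take the pattern from lemma~\ref{lem:minimal}, and let $-\gamma<0$ be its value. Split $T$ into $T_+$ and $T_-$ by sign, and say $1,2\in T_+$. Write $z=Wu(x)$ and $\Lambda=C\sum_{i\in T_-}\sigma(z_i)$, where now $C=2\max_{ij}|W_{ij}|/\gamma$. Use the $|T_+|$ outputs
\[
0,\qquad\Lambda-\sigma(z_1)-\sigma(z_2),\qquad\Lambda-\sigma(z_i)\quad(i\in T_+\setminus\{1,2\}).
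\]
They are linear in $\sigma(z)$. Let $\reg$ be the region of the first output, and let $x\in\reg$. One of $z_1,z_2$ is positive, so we can rescale $x$ to have $u(x)\in U$. For $i\in T_+\setminus\{1,2\}$ we have $z_i>0$. For $i\in T_-$ we have $z_i<(\sigma(z_1)+\sigma(z_2))/C\le\gamma$. Yet $s_iz_i\le-\gamma$ for some $i\in T$, so one of $z_1,z_2$ is negative. Thus $z_1-z_2$ never vanishes on $\reg$.

By minimality, some input attains the restriction of the pattern to $T\setminus\{2\}$. It lies in $\reg$ and has $z_1>0$, hence $z_1>z_2$. Likewise some point of $\reg$ has $z_2>z_1$. So $\reg$ is disconnected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

In this section $d$ stands for $d_{t-1}$ and $n$ for $d_t$. Let $p=0$ if $t=2$ and $p=d$ if $t=3$, and let $K=\{x\in\reals^d:x_j\ge0\text{ for all }j\le p\}$. By symmetry we may consider the positive region. When $t=3$ the first matrix is almost surely onto, and theorem~\ref{thm:det} applies to the first hidden layer. So in both cases the region is homotopy equivalent to
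\[
\reg=\{x\in K:f(x)>0\},\qquad f(x)=\sum_{i=1}^na_i\,\sigma(w_i^\top x),
\]
where $a$ and the matrix $W$ with rows $w_i$ are standard. In lemmas~\ref{lem:morse}--\ref{lem:islands} we assume that $n/d\to\alpha>0$, and that $n>d$ if $p=0$. The remaining cases are easy and are treated at the end.

\paragraph{Critical vertices}
Almost surely, any $d$ of the linear forms $w_i^\top x$ $(i\le n)$ and $x_j$ $(j\le p)$ are linearly independent. Let
\[
\nu(x)=\|Wx\|_1+\sum_{j\le p}x_j,\qquad X=\{x\in K:\nu(x)=1\}.
\]
Then $X$ is homeomorphic to a sphere or to a ball of dimension $d-1$, and by homogeneity $\reg$ is homotopy equivalent to $\reg\cap X$. The zero sets of the forms cut $X$ into convex polytopes, on each of which $f$ is affine. Exactly $d-1$ forms vanish at a vertex. They correspond to a set $S\subset[n]$ of neurons and a set $J\subset[p]$ of coordinates. Along an edge that leaves the vertex, exactly one of these forms becomes nonzero. Each $i\in S$ gives two edges and each $j\in J$ gives one. The link of the vertex is the join of these $|S|$ pairs of points and $|J|$ single points.

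To break ties, choose a vector $\xi$, depending only on $W$, such that $\xi^\top x$ is non-constant on every edge and $|\xi^\top x|\le1$ on $X$. We say that an edge goes {\em up} or {\em down} from a vertex according to $F_\epsilon=f+\epsilon\,\xi^\top x$, for all small $\epsilon>0$. A vertex is {\em critical of order $v$} if all edges of $J$ go down, both edges go up for $v$ neurons of $S$, and both go down for the rest of $S$. Let $N_v$ be the number of critical vertices of order $v$ at which $f\le0$.

\begin{lemma}\label{lem:morse}
We have $b_0(\reg)\le1+N_1$. If $\kappa<d-1$ and $N_0=\cdots=N_{\kappa+1}=0$, then $\reg$ is $\kappa$-connected.
\end{lemma}
\begin{proof}
The ascending link of a vertex is the join, over the elements of $S$ and $J$, of their sets of up edges. If one of these sets is a single point then the join is a cone, and coning it off does not change the homotopy type. Otherwise the vertex is critical of some order $v$. Its ascending link is then a sphere of dimension $v-1$, and coning it off attaches a $v$-cell.

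Let $X_\epsilon=\{x\in X:F_\epsilon(x)\ge2\epsilon\}$. For small $\epsilon$, the vertices outside $X_\epsilon$ are those with $f\le0$. By theorem~\ref{thm:morse}, up to homotopy $X$ arises from $X_\epsilon$ by attaching $N_v$ cells of dimension $v$, for each $v$. Only a $1$-cell can reduce the number of components, so $b_0(X_\epsilon)\le1+N_1$. Attaching cells of dimension at least $\kappa+2$ does not affect whether a space is $\kappa$-connected, and $X$ is $\kappa$-connected. Thus both claims hold for $X_\epsilon$. They pass to $\reg\cap X$, since $X_\epsilon\subset\reg\cap X$, and every compact subset of $\reg\cap X$ lies in $X_\epsilon$ for all small $\epsilon$.
\end{proof}

Call a vertex {\em dead} if $w_i^\top x\le0$ there for all $i$, and {\em live} otherwise.

\begin{lemma}\label{lem:dead}
There is a constant $\gamma>0$ such that the expected number of dead critical vertices of order at most $\gamma d$ is $2^{-\Omega(d)}$.
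\end{lemma}
\begin{proof}
Let $\eta>0$ be a small constant. Vertices with $|S|<\eta d$ occur only if $p=d$. The direction of a vertex is determined by $J$ and the rows in $S$, so the expected number of dead vertices of this kind is at most $\sum_{k<\eta d}\binom nk\binom d{k+1}2^{-(n-k)}$. This is $2^{-\Omega(d)}$ if $\eta$ is small enough.

For the other vertices, condition on $W$. The dead vertices are the vertices of $D=\{x\in X:Wx\le0\}$. If $D$ is nonempty, it is a simple polytope with at most $n+p$ facets, and $f=0$ on it. A dead critical vertex of order $v$ has exactly $v$ up edges inside $D$. Any vertex with $v$ up edges inside $D$ is the unique maximizer of $\xi^\top x$ on the face spanned by its down edges, and this face is an intersection of $v$ facets. So there are at most $\binom{n+p}v$ such vertices, and they do not depend on $a$. For one of them to be critical we need $a_i\le0$ for the $|S|-v$ neurons whose edge inside $D$ goes down. The expected number of dead critical vertices with $|S|\ge\eta d$ and order at most $\gamma d$ is therefore at most $\sum_{v\le\gamma d}\binom{n+p}v2^{-(\eta-\gamma)d}$. This is $2^{-\Omega(d)}$ for small $\gamma$.
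\end{proof}

\paragraph{The network near a live vertex}
Fix $S$ and $J$ with $|S|=k$ and $|J|=d-1-k$, and let $I=[d]\setminus J$. Let $B$ be the $k\times(k+1)$ submatrix of $W$ with rows $S$ and columns $I$. Let $x$ be a unit vector supported on $I$ with $Bx_I=0$, whose sign is chosen by a fair coin. Then $x_I$ is uniform on $\sphere^k$, and so
\begin{equation}\label{eq:inK}
\Pr(x\in K)=2^{-(p-|J|)}.
\end{equation}
The numbers $z_i=w_i^\top x$, for $i\notin S$, are independent standard Gaussians, independent of $B$ and $x$. Let $A=\{i\notin S:z_i>0\}$ and $m=|A|$, so that $m\sim\mathrm{Bin}(n-k,\frac12)$. When $m\ge1$ write
\[
a_A=a^\circ+\omega\frac{z_A}{\|z_A\|},\qquad a^\circ\perp z_A.
\]
Given $W$ and $x$, the scalar $\omega$ and the vector $a^\circ$ are independent standard Gaussians, in dimensions $1$ and $m-1$. Also, $f(x)=\omega\|z_A\|$.

Suppose that $x\in K$ and $\omega\le0$, and put
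\[
\tau=-\frac{f(x)}{\nu(x)},\qquad c_i=a_i1_{i\in A}+\tau\sign(z_i)\quad(i\notin S),\qquad g=\sum_{i\notin S}c_iw_i+\tau\sum_{j\le p}e_j.
\]
Then $g^\top x=f(x)+\tau\nu(x)=0$, so there is a unique $\delta\in\reals^S$ with $B^\top\delta=-g_I$. For $j\in J$ let $\mu_j=g_j+\sum_{i\in S}\delta_iW_{ij}$. Consider any $y\in K$ at which the neurons outside $S$ have the same signs as at $x$, and write $\zeta_i=w_i^\top y$. Since $g^\top y=\sum_{j\in J}\mu_jy_j-\sum_{i\in S}\delta_i\zeta_i$, we get
\begin{equation}\label{eq:local}
f(y)+\tau\nu(y)=\sum_{i\in S}\left(a_i\sigma(\zeta_i)+\tau|\zeta_i|-\delta_i\zeta_i\right)+\sum_{j\in J}\mu_jy_j.
\end{equation}
The next lemma describes the law of $\delta$.

\begin{lemma}\label{lem:wishart}
Let $k\ge1$. Let $g'\perp x_I$ be a nonzero random vector that is independent of $B$ given $x$. Define $\delta$ by $B^\top\delta=-g'$, and let $\chi=\|g'\|/\|\delta\|$ and $Y=\tr(BB^\top)^{-1}$. Then $(x,g')$, $(\chi,Y)$ and $\delta/\|\delta\|$ are independent. Moreover, $\delta/\|\delta\|$ is uniform on the sphere, $\chi\sim\chi_2$, and $\E[Y\mid\chi]=k-1+k/\chi^2$.
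\end{lemma}
\begin{proof}
Multiplying $B$ on the left by an orthogonal matrix preserves its law, fixes $x,g',\chi$ and $Y$, and applies this matrix to $\delta$. This proves the claims about $\delta/\|\delta\|$.

Write $B=M^{1/2}Q$, where $M=BB^\top$ and $Q$ has orthonormal rows. Then $M$ is independent of $(Q,x,g')$, and $\chi^{-2}=e^\top M^{-1}e$ for the unit vector $e=Qg'/\|g'\|$. The law of $M$ is invariant under orthogonal conjugation. So $(\chi,Y)$ is independent of $(x,g')$, and to find its law we may take $e=e_1$.

Let $b$ be the first row of $B$, let $B'$ consist of the other rows, and let $M'=B'B'^\top$. Then $\chi$ is the distance of $b$ from the row space of $B'$, which has codimension $2$. Hence $\chi\sim\chi_2$, independently of $(B',B'b)$. Block inversion gives
\[
Y=\tr M'^{-1}+\frac{1+\|M'^{-1}B'b\|^2}{\chi^2}.
\]
Given $B'$, the vector $M'^{-1}B'b$ is centered with covariance $M'^{-1}$. Each of the $k-1$ diagonal entries of $M'^{-1}$ is distributed as $\chi_3^{-2}$, whose mean is $1$. This gives the formula for $\E[Y\mid\chi]$.
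\end{proof}

For $m\ge2$ define an angle $\theta\in(0,\frac\pi2)$ by $\tan\theta=\chi_2/\chi_{m-1}$, with independent numerator and denominator. For $m=1$ put $\theta=\frac\pi2$. When $m\ge2$, $\sin^2\theta$ has the $\mathrm{Beta}(1,\frac{m-1}2)$ law. So for all $m\ge1$,
\begin{equation}\label{eq:tail}
\Pr(\theta>u\mid m)=\cos^{m-1}u\qquad(0\le u<\pi/2).
\end{equation}
If $m\ge2$ and $Z_i$ is a further independent standard Gaussian, then the event $a_i\le Z_i\cot\theta\le0$ confines $(a_i,Z_i)$ to a sector of angle $\theta$. Thus
\begin{equation}\label{eq:sector}
\Pr(a_i\le Z_i\cot\theta\le0\mid\theta)=\frac\theta{2\pi}.
\end{equation}

\begin{lemma}\label{lem:live}
For every $\epsilon>0$ there is $\gamma>0$ such that, for large $d$, the expected number of live critical vertices with $f\le0$ and order at most $\gamma d$ is at most $\exp((\Sigma_t(\alpha)+\epsilon)d)$.
\end{lemma}
\begin{proof}
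On $X$, the left side of \eqref{eq:local} is $f$ minus its value at the vertex $x/\nu(x)$. So if this vertex is critical of order $v$, then $\mu_j\le0$ for all $j\in J$, and there is $S'\subset S$ of size $k-v$ with
\begin{equation}\label{eq:box}
a_i\le\delta_i\le0\qquad\text{for all }i\in S'.
\end{equation}
Fix $S'$. Condition on $x\in K$, on $(z_i)_{i\notin S}$ with $m\ge1$, and on $\omega<0$. This determines $\tau>0$.

We first show that \eqref{eq:box} has conditional probability at most $\E[(\theta/2\pi)^{k-v}\mid m]$. We may assume that $k\ge1$. The components of $(w_i)_I$ orthogonal to $x_I$, for $i\notin S$, are still independent standard Gaussians, independent of $B$ and $a$. So given $c$, the vector $g_I$ is a fixed vector plus $\|c\|$ times a standard Gaussian in $x_I^\perp$. The projection of $c_A$ on $z_A^\perp$ is $a^\circ$ plus a fixed vector. Hence $\|g_I\|$ stochastically dominates $\chi_{m-1}\chi_k$, with independent factors.

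Also, $c\ne0$ almost surely. This is clear if $m\ge2$. If $p=d$ it follows from $\sum_{i\notin S}c_iz_i=-\tau\sum_jx_j<0$. If $p=0$ and $m=1$ then, as $n-k\ge2$, some $c_i$ equals $-\tau$. Therefore $g_I\ne0$ almost surely.

By lemma~\ref{lem:wishart}, $\delta$ has a uniform direction and an independent norm, and this norm stochastically dominates $\chi_{m-1}\chi_k/\chi_2$. The vector $a_S$ is independent of $\delta$. Condition \eqref{eq:box} is preserved when $\delta$ is multiplied by a number in $(0,1]$. So for $m\ge2$ its probability can only grow if we replace $\delta$ by $Z\cot\theta$ with $Z\sim N(0,I_k)$, and the bound follows from \eqref{eq:sector}. For $m=1$ the signs of $a_i$ and $\delta_i$ alone give $4^{-(k-v)}$, which is the required bound.

The columns of $W$ in $J$ have not been used so far. Given everything else, the $\mu_j$ are independent Gaussians with mean $\tau>0$. They are all non-positive w.p.\ at most $2^{-|J|}$. Together with \eqref{eq:inK} this contributes a factor $2^{-p}$.

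It remains to average over $m$. Put $N=n-k$. By \eqref{eq:tail} and $\binom Nm\le N\binom{N-1}{m-1}$,
\[
\Pr(\theta>u,\ m\ge1)=2^{-N}\sum_{m\ge1}\binom Nm\cos^{m-1}u\le N\cos^{2N}\frac u2.
\]
Integrating this against the derivative of $(u/2\pi)^{k-v}$ gives
\[
\E\left[(\theta/2\pi)^{k-v}1_{m\ge1}\right]\le n^2\exp\psi\left(\max(k-v-1,0),\,n-k\right),
\]
which also holds trivially for $k=v$. We now sum over $J$, $S$, $S'$ and the two signs of $x$. The expected number of vertices in question is at most
\[
2n^2\sum_{v\le\gamma d}\ \sum_k2^{-p}\binom p{d-1-k}\binom nk\binom kv\exp\psi\left(\max(k-v-1,0),\,n-k\right).
\]
The function $\psi$ is continuous on $[0,\infty)^2$ and homogeneous of degree one. Hence, uniformly in $k$, dropping $\binom kv$ and replacing the first argument of $\psi$ by $k$ changes a term by a factor of at most $e^{\epsilon d/2}$, if $\gamma$ is small. If $p=0$ then only $k=d-1$ occurs, and the resulting term is $\exp(d\,\Phi(\alpha,1)+o(d))$. If $p=d$ then the term with $k=rd$ is $\exp(d[H(r)-\ln2+\Phi(n/d,r)]+o(d))$. In both cases every term is at most $\exp(d\,\Sigma_t(\alpha)+o(d))$, and there are $O(d^2)$ terms.
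\end{proof}

We next prove a matching lower bound. A strict local maximum whose value is barely positive lies in a small component of its own, and we count such components.

\begin{lemma}\label{lem:islands}
If $\alpha>1$ then $\E\,b_0(\reg)\ge\exp((\Sigma_t(\alpha)-o(1))d)$.
\end{lemma}
\begin{proof}
Fix $0<\theta_0<\theta_1<\frac\pi2$. Let $k=d-1$ if $p=0$, and let $k=\lfloor rd\rfloor$ for a fixed $r\in(0,1)$ if $p=d$. In both cases $N=n-k=\Omega(d)$. Fix $S$ and $J$ as above. Let $f^\circ$ be the network in which $a_A$ is replaced by $a^\circ$, so that $f^\circ(x)=0$. Define $g,\delta$ and $\mu$ for $f^\circ$. Then \eqref{eq:local} holds for $f^\circ$ with $\tau=0$.

For $m\ge2$, the vector $g_I$ is now $\|a^\circ\|$ times a standard Gaussian in $x_I^\perp$. Let $\chi$ and $Y$ be as in lemma~\ref{lem:wishart}, with $g'=g_I$, and let $\tan\theta=\chi/\|a^\circ\|$. By that lemma, $\theta$ satisfies \eqref{eq:tail}, and $\delta=Z\cot\theta$, where $Z\sim N(0,I_k)$ is independent of $(x,z,a,\chi,Y)$. Put $\epsilon=d^{-3}$, and consider the following events.
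\begin{enumerate}
\item[(i)] $x_j\ge\epsilon$ for all $j\in[p]\setminus J$, and $|z_i|\ge\epsilon$ for all $i\notin S$.
\item[(ii)] $m\ge2$ and $\theta_0<\theta\le\theta_1$.
\item[(iii)] $\chi\ge\sin\theta_0$ and $Y\le4k/\sin^2\theta_0$.
\item[(iv)] $a_i+\epsilon\le\delta_i\le-\epsilon$ for all $i\in S$.
\item[(v)] $\mu_j\le-\epsilon^2$ for all $j\in J$.
\item[(vi)] $0<\omega<d^{-16}$.
\end{enumerate}
We bound the probability of each event given the previous ones. Event (i) has probability $(1-o(1))2^{-(p-|J|)}$, and is independent of $m$. By \eqref{eq:tail}, event (ii) has probability at least
\[
\left(1-\frac{\cos\theta_1}{\cos\theta_0}\right)2^{-N}\sum_{m\ge2}\binom Nm\cos^m\theta_0=\Omega\left(\cos^{2N}\frac{\theta_0}2\right).
\]
Given $m$, the radius $\sqrt{\chi^2+\|a^\circ\|^2}$ is independent of $\theta$, and is at least $1$ w.p.\ at least $\frac12$. In that case $\chi\ge\sin\theta_0$. By lemma~\ref{lem:wishart} and Markov's inequality, (iii) thus has probability at least $\frac14$. By \eqref{eq:sector}, (iv) has probability at least $(\frac{\theta_0}{2\pi}-O(\epsilon))^k$. The $\mu_j$ are then independent centered Gaussians with standard deviation at least $\|\delta\|\ge\epsilon$, so (v) has probability at least $(\frac12-\epsilon)^{|J|}$. Event (vi) has probability $\Omega(d^{-16})$. Lastly, $\|W\|>d$ only w.p.\ $2^{-\Omega(d^2)}$. So (i)--(vi) and $\|W\|\le d$ hold together w.p.\ at least
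\begin{equation}\label{eq:lower}
d^{-O(1)}\,2^{-p}\left(\frac{\theta_0}{2\pi}\right)^k\cos^{2N}\frac{\theta_0}2.
\end{equation}

Assume that they hold, and consider the points $x+u\in K$ with $u\perp x$ and $\|u\|\le d^{-5}$. By (i), none of the forms outside $S$ and $J$ vanishes at these points. By \eqref{eq:local}, (iv) and (v),
\[
f^\circ(x+u)\le-\epsilon^2\left(\|\zeta\|+\|u_J\|\right),\qquad\zeta=(w_i^\top u)_{i\in S}.
\]
By (iii), $\|u_I\|\le\sqrt Y\,\|Bu_I\|\le O(\sqrt d)(\|\zeta\|+d\|u_J\|)$. Hence $\|u\|\le d^2(\|\zeta\|+\|u_J\|)$ for large $d$. So $f^\circ(x+u)\le-d^{-13}$ whenever $\|u\|=d^{-5}$. At such points $|f-f^\circ|\le2\omega\|W\|\le2d^{-15}$, and therefore $f<0$. On the other hand, $f(x)=\omega\|z_A\|>0$.

The component of $x$ in $\reg$ is thus contained in the cone over the points $x+u$ with $\|u\|<d^{-5}$. Only forms from $S$ and $J$ can vanish there, so different pairs $(S,J)$ give different components. It follows that $\E\,b_0(\reg)$ is at least $\binom p{d-1-k}\binom nk$ times \eqref{eq:lower}. Stirling's formula, followed by a supremum over $\theta_0$ and $r$, completes the proof.
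\end{proof}

\begin{lemma}\label{lem:calc}
There are $\alpha_2>7$ and $\alpha_3>3$ such that $\Sigma_t(\alpha)<0$ for $\alpha<\alpha_t$ and $\Sigma_t(\alpha)>0$ for $\alpha>\alpha_t$.
\end{lemma}
\begin{proof}
For $\alpha>1$ let $\theta=2\phi$ be the unique maximizer in $\psi(1,\alpha-1)$. Then $\phi\le\frac\pi4$, $2(\alpha-1)\phi\tan\phi\le1$, and
\[
\Sigma_2'(\alpha)=\ln\frac\alpha{\alpha-1}+2\ln\cos\phi.
\]
For $\alpha<2$ this is positive, since $2\ln\cos\phi\ge-\ln2$. For $\alpha\ge2$ it is positive since, by convexity of $\tan$, we have $-2\ln\cos\phi\le\phi\tan\phi\le\frac1{2(\alpha-1)}\le\frac1\alpha<\ln\frac\alpha{\alpha-1}$. Taking $\theta=1/\sqrt\alpha$ shows that $\Sigma_2(\alpha)\ge\frac12\ln\alpha-O(1)$. So $\Sigma_2$ increases strictly to infinity.

We have $\Phi(\alpha,r)=r\Sigma_2(\alpha/r)$ for $r>0$, and $\Phi(\alpha,0)=0$. So $\Sigma_3$ is non-decreasing, tends to infinity, and is strictly increasing wherever it exceeds $-\ln2$. Both functions are continuous, and it remains to show that $\Sigma_2(7)<0$ and $\Sigma_3(3)<0$.

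From $\ln\cos\phi\le-\phi^2/2$ we get $\psi(1,\alpha-1)\le-\frac12\ln(2e\pi^2(\alpha-1))$. Hence
\[
\Sigma_2(\alpha)\le\frac12\ln\alpha+\left(\alpha-\frac12\right)\ln\frac\alpha{\alpha-1}-\frac12\ln(2e\pi^2).
\]
The middle term equals $\operatorname{artanh}(y)/y$ for $y=\frac1{2\alpha-1}$. So it decreases in $\alpha$, and at $\alpha=3$ it is below $1.014$. Since $\frac12\ln(2e\pi^2)>1.991$ and $\frac12\ln7<0.973$, we obtain $\Sigma_2(\alpha)<\frac12\ln\frac\alpha7$ for all $\alpha\ge3$. In particular $\Sigma_2(7)<0$. Using also $H(r)-\ln2\le-2(r-\frac12)^2$ and $\ln y\le y-1$,
\[
\Sigma_3(3)\le\max_r\left[-2\left(r-\frac12\right)^2+\frac12\left(\frac37-r\right)\right]=\frac1{32}-\frac1{28}<0.\qedhere
\]
\end{proof}

\begin{proof}(of theorem~\ref{thm:random})
Suppose first that $\alpha>0$, and that $n>d$ if $p=0$. If $\alpha<\alpha_t$, then lemmas~\ref{lem:dead}, \ref{lem:live} and \ref{lem:calc} give a constant $\gamma>0$ with $\sum_{v\le\gamma d}\E N_v=2^{-\Omega(d)}$. By Markov's inequality and lemma~\ref{lem:morse}, $\reg$ is $(\lfloor\gamma d\rfloor-1)$-connected w.p.\ $1-2^{-\Omega(d)}$, and $\E\,b_0(\reg)\to1$. If $\alpha>\alpha_t$, the same lemmas give $\E\,b_0(\reg)\le1+\E N_1\le\exp((\Sigma_t(\alpha)+o(1))d)$, and lemma~\ref{lem:islands} gives the reverse inequality.

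Two cases remain. If $p=0$ and $n\le d$ then $W$ is almost surely onto. By theorem~\ref{thm:det}, $\reg$ is then contractible unless all the $a_i$ are non-positive, in which case it is empty. The latter has probability $2^{-n}$. If $p=d$ and $\alpha=0$, the same conclusion holds by theorems~\ref{thm:surj} and~\ref{thm:det}, outside an event of probability $2^{-\Omega(d)}$. This event adds $o(1)$ to $\E\,b_0(\reg)$, because $\reg$ is a union of $2^n=2^{o(d)}$ convex sets, one for each activation pattern.
\end{proof}

\begin{proof}(of corollary~\ref{cor:deep})
By theorems~\ref{thm:surj} and~\ref{thm:det}, applied to the first $t-2$ hidden layers, w.p.\ $1-o(1)$ each decision region is homotopy equivalent to the corresponding region of the last two matrices on $\reals_+^{d_{t-1}}$. This is the case $p=d$ above. Every subsequence has a further subsequence along which $d_t/d_{t-1}$ converges to some $\alpha\le3<\alpha_3$, so the claim follows from the first part of theorem~\ref{thm:random}.
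\end{proof}

\section{Open Questions}

We have not shown that most networks above the threshold $\alpha_t$ have disconnected regions. The expectation may be driven by rare weights, so the typical transition could occur at a larger width. It is also open whether fully random networks with three or more hidden layers of equal width have connected regions. Finally, the second part of theorem~\ref{thm:half} allows the number of classes to grow with the width, and we do not know the threshold for a tailored output layer with only two classes.

\section*{Broader Impact}

The results are mathematical, and we do not expect them to have direct societal consequences.

\end{document}
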